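# Learning with Augmented Classes from Class Means, without the Mixture Proportion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the mixture proportion is needed for learning with augmented classes (LAC). The convex unbiased risk estimator of Zhang, Zhao, Ma and Zhou reads the labeled data only through their class means. It weights these means by the proportion $\theta$ of known classes in the testing distribution, which is not identifiable in general. We determine exactly what is lost when $\theta$ is withheld. Let $V$ be the minimax risk of a learner that receives the means, the unlabeled distribution and $\theta$. Whenever $V$ is below the trivial value $\theta$, a single rule that ignores $\theta$ has risk at most $\theta\,\Gamma(V/\theta)$, where $\Gamma(v)=2v$ for $v\le 1/2$ and $\Gamma(v)=3-2\sqrt{2(1-v)}$ otherwise. The function $\Gamma$ is optimal. The empirical version of the rule is a convex program. It satisfies a hinge-loss oracle inequality with leading constant one, and its rate is minimax optimal among mean-based learners up to a logarithm. When the priors of the known classes also shift, the guarantee survives for the one-versus-rest hinge loss and provably fails for the multiclass hinge loss.

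## 1 Introduction

A classifier deployed in an open environment meets classes that were never labeled. In learning with augmented classes (LAC) [1], the learner has labeled data from the known classes and unlabeled data from the testing distribution. It must classify the known classes and reject the others.

Zhang et al. [2] model the testing distribution as a mixture of known and augmented classes, and derive a convex unbiased estimator of the testing risk. Their approach, EULAC, needs the mixture proportion $\theta$. So do later extensions to other losses [3] and to label shift [4]. The proportion is estimated in a separate step, under an identifiability assumption such as irreducibility [5] or kernel separability [6]. The generalization bounds of [2] treat it as known.

Two features of [2] suggest that this step might be dispensable. First, its convex risk is linear on the labeled data, so it depends on them only through the class means in feature space. Second, its experiments find that overestimating $\theta$ is far less harmful than underestimating it. This leads to our question: *how well can one learn from the class means alone, with no mixture proportion and no assumption that identifies it?*

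We show that one should accept as much unlabeled mass as possible, subject to the accepted part having the correct means. The true labeling is always a candidate, so this rule never underestimates $\theta$, and we prove that overestimation is harmless in a precise sense. We call the resulting approach LAMM, for Largest Assignment Matching the Means. Our contributions are as follows.

1. We find the exact price of not knowing $\theta$ for mean-based learners, for any number of classes and any feature map (Theorem 1).
2. We give a convex program that competes, with leading constant one, with the hinge risk on the fully labeled testing distribution (Theorem 2). Up to a logarithm, its rate cannot be improved from the means even if $\theta$ is revealed (Theorem 3). It also estimates $\theta$ at the root-$n$ rate, up to a logarithm, under a weaker condition than that of [6] (Theorem 4).
3. Under unknown prior shift, we show that the means suffice for one-versus-rest separable problems but not for multiclass separable ones (Proposition 2). For the latter, it is enough to keep a classifier of the known classes as well (Corollary 2).

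## 2 A Mean-Matching Rule for the LAC Problem

This section describes the problem, introduces the rule, and then turns to prior shift.

### 2.1 Problem Setup and Mean-Based Learners

**LAC problem.** The labels are $\mathcal Y=[K]\cup\{\mathsf{ac}\}$. The *class shift condition* of [2] is
$$P_{te}=\theta P_{\mathsf{kc}}+(1-\theta)P_{\mathsf{ac}},$$
where $P_{\mathsf{kc}}$ has labels in $[K]$ and $P_{\mathsf{ac}}$ has the label $\mathsf{ac}$. The learner has $n_l$ labeled examples from $P_{\mathsf{kc}}$ and, independently, $n_u$ unlabeled examples from the marginal $P_X$ of $P_{te}$.

A *rule* $g$ is a randomized classifier: given $x$, it draws a label $\hat y\sim g(x)$. Its risk is $R(g)=\Pr(\hat y\ne y)$ for $(x,y)\sim P_{te}$. We write $R_P$ when the testing distribution $P$ needs to be named.

**Class means.** Let $\Phi$ be a kernel feature map with $\|\Phi(x)\|\le1$, and put
$$\Psi(x,k)=e_k\otimes\Phi(x),\qquad M=\mathbb E_{P_{\mathsf{kc}}}\Psi(x,y).$$
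Thus $M$ lists the class means, weighted by the training frequencies of the classes. Our upper bounds hold for any measurable $\Psi$ with values in the unit ball of a separable Hilbert space.

For a loss with $\psi(z)-\psi(-z)=-z$, the convex risk of [2] is
$$R_{LAC}=\theta\,\mathbb E_{P_{\mathsf{kc}}}[f_{\mathsf{ac}}(x)-f_y(x)]+\mathbb E_{P_X}\Big[\psi(f_{\mathsf{ac}}(x))+\sum_{k=1}^K\psi(-f_k(x))\Big].\tag{1}$$
For kernel predictors, the first term is a linear function of $\theta M$. We call a learner *mean-based* if it sees the labeled data only through $M$ or its empirical version. With a fixed kernel and regularizer, EULAC is a mean-based learner that is also given $\theta$.

**Benchmark.** A *score* is a function $F$ with $F(x,k)=\langle w,\Psi(x,k)\rangle+b$ for $k\in[K]$ and $F(x,\mathsf{ac})=0$. We write $\|F\|=\|w\|$. Its multiclass hinge loss [7] is
$$\ell(F;x,y)=\max_{j\in\mathcal Y}\{\mathbf 1(j\ne y)+F(x,j)-F(x,y)\}.$$
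We set
$$H(F)=\mathbb E_{P_{te}}\ell(F;x,y),\qquad c(F)=\mathbb E_{P_{\mathsf{kc}}}F(x,y)=\langle w,M\rangle+b.$$
Here $H$ is the risk that a support vector machine would minimize if the testing data were labeled. Taking $j=\mathsf{ac}$ on the known classes gives
$$H(F)\ge\theta\,(1-c(F)).\tag{2}$$

### 2.2 The Largest Mean-Matching Rule

**Definition 1 (Mean matching).** The *mass* of a rule is $|g|=\Pr(\hat y\neq\mathsf{ac})$, where $x\sim P_X$. The rule is *mean-matching* if
$$\mathbb E\big[\mathbf 1(\hat y\ne\mathsf{ac})\,(\Psi(x,\hat y)-M)\big]=0.$$
We denote by $g^\star$ any mean-matching rule of largest mass.

The maximum is attained, because the mean-matching rules form a weakly compact subset of $L^2(P_X)^{K+1}$. The definition uses only $P_X$ and $M$. The true posterior is mean-matching with mass $\theta$, so $|g^\star|\ge\theta$.

**Proposition 1.** *For every mean-matching rule $g$ and every score $F$,*
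$$R(g)\le H(F)+(\theta-|g|)\,c(F).$$
*In particular, $R(g^\star)\le H(F)$ whenever $c(F)\ge0$.*

For $\theta>0$, inequality (2) shows that $c(F)\ge0$ holds automatically once $H(F)\le\theta$. Note that $\theta$ is the risk of rejecting everything.

**Remark 1.** Take $K=1$ and the logistic loss, and minimize (1) over predictors with an intercept, using a guess $\vartheta$ in place of $\theta$. If a minimizer exists, its stationarity conditions say that the sigmoid of $f_1$ is a mean-matching rule of mass $\vartheta$. Every such guess $\vartheta\ge\theta$ therefore keeps the hinge guarantee. A smaller guess adds $(\theta-\vartheta)c(F)$ to the bound, and $c(F)$ can be of the order of the inverse margin. This agrees with the asymmetry that [2] observed for the square loss.

### 2.3 Mean Matching under the Generalized Class Shift Condition

The *generalized class shift condition* of [2] gives every known class its own unknown prior. To treat both conditions together, let $\mathcal B$ be a partition of $[K]$ into blocks and assume
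$$P_{te}=\sum_{B\in\mathcal B}\theta_BP_B+\Big(1-\sum_{B\in\mathcal B}\theta_B\Big)P_{\mathsf{ac}}.\tag{3}$$
Here $P_B$ has labels in $B$, and the labeled data contain $n_B$ independent examples from it. A single block gives the class shift condition, and singleton blocks give the generalized one.

Each block defines an LAC problem of its own, with label $y^B=y$ if $y\in B$ and $y^B=\mathsf{ac}$ otherwise. We write $M_B$, $H_B$ and $c_B$ for the quantities of Section 2.1 in that problem. For singleton blocks, $\sum_kH_k(F_k)$ is the one-versus-rest (OVR) hinge risk of the $K$ known classes. No score is needed for the augmented class.

Proposition 1 applies to each block, so the OVR benchmark is attainable without any priors. The multiclass benchmark is not.

**Proposition 2.** *Let $K=2$ and $0<\epsilon<1/2$. There are two testing distributions on five points with the same $P_X$, $M_1$ and $M_2$ such that:*

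- *each has multiclass hinge risk zero for a score whose norm is bounded by an absolute constant;*
- *every rule has risk at least $1/2-\epsilon$ on one of them.*

If the priors were supplied, Proposition 1 would give risk zero on both distributions. Under prior shift, the priors can therefore carry information that the means lack.

## 3 Approach

Let $\hat M_B$ be the empirical mean of $\Psi$ on the labeled examples of block $B$. Fix $\delta\in(0,1)$ and set
$$a=1+\sqrt{2\log(|\mathcal B|/\delta)},\qquad \rho_B=a/\sqrt{n_B}.$$
Form a pool $x_1,\dots,x_n$ from the unlabeled data and the testing instance, so that $n=n_u+1$.

**Convex program.** An *assignment* for block $B$ is an array $g=(g_{ik})_{i\in[n],k\in B}$ with $g_{ik}\ge0$ and $\sum_kg_{ik}\le1$. Its mass and residual are
$$|g|=\frac1n\sum_{i,k}g_{ik},\qquad r(g)=\frac1n\sum_{i,k}g_{ik}\big(\Psi(x_i,k)-\hat M_B\big).$$
For each block, LAMM solves
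$$\max_g\ |g|\qquad\text{subject to}\qquad\|r(g)\|\le a\sqrt{|g|/n}+\rho_B|g|.\tag{4}$$
The right side of the constraint is concave in $g$, and $g=0$ is feasible. Problem (4) is a second-order cone program of polynomial size that uses only kernel evaluations. Let $g^B$ be its maximizer of least Euclidean norm. We ignore numerical precision throughout.

**Prediction.** For a pool point $x_i$, each block proposes $k\in B$ with probability $g^B_{ik}$, and $\mathsf{ac}$ otherwise. The prediction is the smallest known label proposed, or $\mathsf{ac}$ if there is none. Applying this to the testing instance defines the rule $\hat g$. A batch of testing instances can be placed in the pool and labeled by one solve per block.

**On the estimation of $\theta$.** No proportion enters (4). The program produces the estimate $\hat\theta_B=|g^B|$ as a by-product.

## 4 Theoretical Analysis

We first determine the price of the mixture proportion with infinite samples, and then give finite-sample bounds. The proofs are in Appendix A.

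**Infinite-sample price of the mixture proportion.** Consider the class shift condition and fix $P_X$ and $M$. Let $\mathcal C_\theta$ be the set of testing distributions with marginal $P_X$, mean $M$ and proportion $\theta$. These are the laws of $(x,\hat y)$ under mean-matching rules of mass $\theta$. The best guarantee available to a mean-based learner that is told $\theta$ is
$$V(\theta)=\inf_h\sup_{P\in\mathcal C_\theta}R_P(h),$$
where $h$ ranges over all rules. Rejecting everything shows that $V(\theta)\le\theta$. Define
$$\Gamma(v)=\begin{cases}2v,&0\le v\le1/2,\\[2pt]3-2\sqrt{2(1-v)},&1/2\le v<1.\end{cases}$$

**Theorem 1.**

*(a) If $V(\theta)<\theta$, then every $P\in\mathcal C_\theta$ satisfies*
$$R_P(g^\star)\le\theta\,\Gamma\big(V(\theta)/\theta\big).$$

*(b) For every $v\in(0,1)$ and $\zeta>0$, there are testing distributions $P,P'$ with $K=1$, the same $P_X$ and $M$, and proportions $\theta,\theta'$, such that $V(\theta)=v\theta$, $V(\theta')=0$, and every rule $h$ satisfies*
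$$R_P(h)+R_{P'}(h)\ge\theta\,(\Gamma(v)-\zeta).$$

Part (b) shows that no mean-based learner without $\theta$ can lower $\Gamma$ at any point while keeping $\Gamma(0)=0$. The mixture proportion is thus worth a factor of exactly $2$ when $V(\theta)\le\theta/2$, and exactly $3$ over all problems with $V(\theta)<\theta$.

**Remark 2.** The case $V(\theta)=\theta$ must be excluded. If the feature space is a single point, the rule with risk zero at $\theta=1$ has risk $1-\theta$ at every other $\theta$.

**Finite-sample oracle inequality.** The next result needs neither the priors nor the norm of the comparator.

**Theorem 2.** *Assume (3). Let $(F_B)_{B\in\mathcal B}$ be scores with*
$$c_B(F_B)\ge2\rho_B\|F_B\|\quad\text{for all }B,\tag{5}$$
*and let $\Lambda^2=\sum_B\|F_B\|^2$. Then*
$$\mathbb E\,R(\hat g)\le\sum_BH_B(F_B)+2a\sum_B\frac{\theta_B\|F_B\|}{\sqrt{n_B}}+\frac{3a\Lambda}{\sqrt n}+3\delta.$$

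By (2), condition (5) is automatic for a block with $\theta_B>0$ whose own contribution $H_B(F_B)+2\theta_B\rho_B\|F_B\|$ is at most $\theta_B$. If $\theta_B\le Wn_B/n_l$ for all $B$, the second term is at most $2a\Lambda\sqrt{W/n_l}$. The number of classes then appears explicitly only inside the logarithm. The coefficient one on the hinge risk is optimal for mean-based learners without $\theta$ (Appendix A.2).

**Remark 3.** The proof uses the labeled data only through the bound $\|\hat M_B-M_B\|\le\rho_B$, where $M_B$ is the mean at testing time. The known classes may therefore change shape between training and testing, provided that $\rho_B$ is enlarged to cover the drift of their means.

The first corollary shows that the convex program reaches the optimal factor of Theorem 1.

**Corollary 1.** *Under the class shift condition, let $m=\min\{n_l,n_u\}$ and $\delta=1/m$. If $V(\theta)<\theta/2$, then $\limsup_{m\to\infty}\mathbb E\,R(\hat g)\le2V(\theta)$.*

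The second corollary overcomes Proposition 2. It uses a classifier $h_0:\mathcal X\to[K]$ of the known classes, for example one trained on a separate part of the labeled data.

**Corollary 2.** *Assume the generalized class shift condition. Let $f_k=\langle w_k,\Phi\rangle$ and $f_{\mathsf{ac}}=0$, with $\sum_k\|w_k\|^2\le\Lambda^2$. Suppose that $f_y(x)\ge f_j(x)+1$ for all $j\neq y$, almost surely under every $P_k$ and under $P_{\mathsf{ac}}$. Let $h_0$ be fixed, and suppose that $P_k(h_0(x)\ne k)\le\epsilon_0\le1/4$ and $n_k\ge64a^2\|w_k\|^2$ for all $k$. Then LAMM with $\Psi(x,k)=\mathbf 1(h_0(x)=k)\,(\Phi(x),1)/\sqrt2$ satisfies*
$$\mathbb E\,R(\hat g)\le(\Lambda+3)\epsilon_0+4a\sum_k\frac{\theta_k\|w_k\|}{\sqrt{n_k}}+\frac{6a\Lambda}{\sqrt n}+3\delta.$$

**Minimax lower bound.** For a single block, suppose that $H(F)=0$ for some score with $\|F\|\le\Lambda$, where $\Lambda\geq 1$. Taking $\delta=1/m$ in Theorem 2 gives risk $O(\Lambda\sqrt{\log m/m})$. If (5) fails, this bound is trivial, since $c(F)\geq 1$. Knowledge of $\theta$ can save at most the logarithm.

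**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For every $\Lambda\ge7$, $n_l$ and $n_u$, there is a family of problems with $K=1$, a linear kernel and a common $\theta$, each having a score with $H(F)=0$ and $\|F\|\le\Lambda$. On some member of the family, any learner that receives $\hat M$, the unlabeled sample and $\theta$ has expected risk at least*
$$c_0\min\Big\{1,\ \frac{\Lambda}{\sqrt{\min\{n_l,n_u\}}}\Big\}.$$

In particular, the bound applies to EULAC with this kernel and the true $\theta$, for every loss allowed in (1) and every fixed regularizer.

**Mixture proportion estimation.** For a score of block $B$, define its perceptron risk
$$\beta_B(F)=\mathbb E_{P_{te}}\Big[\max_{j\in B\cup\{\mathsf{ac}\}}F(x,j)-F(x,y^B)\Big].$$

**Theorem 4.** *Assume (3). For every block $B$ and every score with $c_B(F)>0$,*
$$\mathbb E|\hat\theta_B-\theta_B|\le\frac{\beta_B(F)+\|F\|\,(2\rho_B+a/\sqrt n)}{c_B(F)}+\frac1{2\sqrt n}+3\delta.$$

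**Remark 4.** Take $K=1$. Kernel separability [6], with margin $\alpha$ and tolerance $\beta$, asks for a function $\varphi$ of RKHS norm at most one with
$$\mathbb E_{P_{\mathsf{ac}}}\varphi\le\inf\varphi+\beta\le\mathbb E_{P_{\mathsf{kc}}}\varphi-\alpha.$$
Choosing $F=\varphi-\inf\varphi$ recovers the order $\beta/\alpha+m^{-1/2}$ of [6], up to a logarithm. Their bias term vanishes only if $\varphi$ is *constant* on the augmented classes. Ours vanishes as soon as $F$ has the *correct sign*, and no margin is required.

For example, take the linear kernel on $[-1,1]$ with $\theta=1/2$, the known class uniform on $[0,1]$, and the augmented class uniform on $[-1,0]$. The distance function of [6] stays at zero up to the proportion $2/3$, whereas $\hat\theta$ converges to $1/2$.

**Overview of theoretical results.** Theorem 1 measures the information carried by $\theta$. Theorems 2 and 3 show that discarding it preserves both the hinge guarantee and, up to a logarithm, the optimal mean-based rate. Theorem 4 says when $\theta$ can nevertheless be recovered. The classification guarantees do not depend on recovering it.

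## 5 Related Work and Discussion

**Learning with augmented classes** was named by Da et al. [1]. The two shift conditions and the estimator (1) are from [2], which builds on the convex formulation of du Plessis et al. [8]. Shu et al. [3] allow arbitrary losses, and Garg et al. [4] study identifiability and estimation under prior shift. All three of [2–4] use given or estimated priors.

Our guarantees are of a different kind from the Bayes consistency proved in [2]. When the classes overlap, $\hat g$ need not converge to the Bayes rule. If $M$ determines $P_{\mathsf{kc}}$, then $V(\theta)$ is the Bayes risk, and the factor $2$ parallels the nearest-neighbor bound of Cover and Hart [9].

**Learning from means.** Quadrianto et al. [10] and Patrini et al. [11] showed that suitable losses depend on the labels only through a mean operator. Balsubramani and Freund [12] solve a minimax game over the labelings that satisfy known moment constraints, and $V(\theta)$ is the value of a game of this type. In LAC, all of these need the product $\theta M$.

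Chow [13] proved that a halfspace is determined by its mass and first moments, and Proposition 1 adapts his argument. For $K=1$, the mass $|g^\star|$ is the zonoid depth of $M$, introduced by Koshevoy and Mosler [14]. The fact that a halfspace is determined by its centroid is implicit in their theory. Reweighting a sample to match a kernel mean is due to Huang et al. [15]. We have not found the bounds of Section 4 in this literature.

**Positive-unlabeled learning without the prior** is the case $K=1$. Liu et al. [16] and Denis et al. [17] treat realizable problems. Mansouri and Ben-David [18] treat agnostic problems and obtain the tight factor $\max\{\theta,1-\theta\}/\min\{\theta,1-\theta\}$ relative to the best 0-1 risk in a VC class. Their benchmark is stronger than the hinge risk, but their learner minimizes 0-1 losses, which is intractable in general. All of these methods use the individual positive examples. Kwon et al. [19] give a kernel score that is free of the prior, although its decision threshold is not. Chang et al. [20] combine prior estimation and training in one convex formulation.

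To our knowledge, Theorem 2 is the first oracle inequality for LAC or positive-unlabeled learning that uses only class means and no prior.

## 6 Conclusion

Under the class shift condition, the class means that drive the convex unbiased risk estimator are enough for LAC without the mixture proportion. The cost of omitting it is exactly the function $\Gamma$. A convex program attains the supervised hinge benchmark at a nearly optimal mean-based rate, and it tolerates unknown prior shift for the OVR benchmark. Our study is theoretical and includes no experiments. We leave open whether the logarithmic gap between Theorems 2 and 3 is necessary.

## References

[1] Q. Da, Y. Yu, Z.-H. Zhou. Learning with augmented class by exploiting unlabeled data. AAAI, 2014.

[2] Y.-J. Zhang, P. Zhao, L. Ma, Z.-H. Zhou. An unbiased risk estimator for learning with augmented classes. NeurIPS, 2020.

[3] S. Shu, S. He, H. Wang, H. Wei, T. Xiang, L. Feng. A generalized unbiased risk estimator for learning with augmented classes. arXiv:2306.06894, 2023.

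[4] S. Garg, S. Balakrishnan, Z. C. Lipton. Domain adaptation under open set label shift. NeurIPS, 2022.

[5] G. Blanchard, G. Lee, C. Scott. Semi-supervised novelty detection. JMLR, 2010.

[6] H. G. Ramaswamy, C. Scott, A. Tewari. Mixture proportion estimation via kernel embeddings of distributions. ICML, 2016.

[7] K. Crammer, Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. JMLR, 2001.

[8] M. C. du Plessis, G. Niu, M. Sugiyama. Convex formulation for learning from positive and unlabeled data. ICML, 2015.

[9] T. Cover, P. Hart. Nearest neighbor pattern classification. IEEE Transactions on Information Theory, 1967.

[10] N. Quadrianto, A. Smola, T. Caetano, Q. Le. Estimating labels from label proportions. JMLR, 2009.

[11] G. Patrini, F. Nielsen, R. Nock, M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. ICML, 2016.

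[12] A. Balsubramani, Y. Freund. Optimally combining classifiers using unlabeled data. COLT, 2015.

[13] C. K. Chow. On the characterization of threshold functions. Symposium on Switching Circuit Theory and Logical Design, 1961.

[14] G. Koshevoy, K. Mosler. Zonoid trimming for multivariate distributions. Annals of Statistics, 1997.

[15] J. Huang, A. Smola, A. Gretton, K. Borgwardt, B. Schölkopf. Correcting sample selection bias by unlabeled data. NeurIPS, 2006.

[16] B. Liu, W. S. Lee, P. S. Yu, X. Li. Partially supervised classification of text documents. ICML, 2002.

[17] F. Denis, R. Gilleron, F. Letouzey. Learning from positive and unlabeled examples. Theoretical Computer Science, 2005.

[18] F. Mansouri, S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354, 2025.

[19] Y. Kwon, W. Kim, M. Sugiyama, M. C. Paik. Principled analytic classifier for positive-unlabeled learning via weighted integral probability metric. arXiv:1901.09503, 2019.

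[20] S. Chang, B. Du, L. Zhang. Positive unlabeled learning with class-prior approximation. IJCAI, 2020.

[21] M. Sion. On general minimax theorems. Pacific Journal of Mathematics, 1958.

## Appendix A: Proofs

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* By the definition of $\ell$, every label $j$ satisfies
$$\mathbf 1(j\ne y)\le\ell(F;x,y)+F(x,y)-F(x,j).\tag{6}$$
Take $j=\hat y$ and average. We have $\mathbb EF(x,y)=\theta c(F)$, and mean matching gives $\mathbb EF(x,\hat y)=|g|\,c(F)$. ∎

*Proof of Proposition 2.* Work in $\mathbb R^2$ with $\Phi(x)=(x,1)/\sqrt2$. Give mass $\epsilon$ to each of $e_1/2$ and $e_2/2$, and mass $(1-2\epsilon)/3$ to each of $0$, $e_1$ and $e_2$. Use the following two labelings.

| | $0$ | $e_1/2$ | $e_1$ | $e_2/2$ | $e_2$ |
|---|---|---|---|---|---|
| $P$ | 1 | 1 | 1 | 2 | $\mathsf{ac}$ |
| $P'$ | 2 | 1 | $\mathsf{ac}$ | 2 | 2 |

In both, class $k$ has mean $e_k/2$. Under $P$, the score with $F(x,1)=4-8x_2$ and $F(x,2)=3-4x_2$ has hinge loss zero. Exchanging the two coordinates and the two classes gives such a score for $P'$. The labelings disagree on mass $1-2\epsilon$, so the two risks of any rule sum to at least $1-2\epsilon$. ∎

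### A.2 Proof of Theorem 1

*Part (a).* Let $g$ be any mean-matching rule with mass $t\ge\theta$. Draw $(x,y)\sim P$ and $\hat y\sim g(x)$.

Suppose first that $t\ge2\theta$. Let $y'=\hat y$ with probability $\theta/t$, and $y'=\mathsf{ac}$ otherwise. The law of $(x,y')$ lies in $\mathcal C_\theta$. It gives $\mathsf{ac}$ posterior probability at least $1/2$ everywhere, so its Bayes risk is $\theta$. This contradicts $V(\theta)<\theta$.

Hence $t=(1+u)\theta$ with $0\le u<1$. Using independent randomness, set
$$y'=\begin{cases}\hat y&\text{with probability }1/2,\\ y&\text{with probability }(1-u)/2,\\ \mathsf{ac}&\text{with probability }u/2.\end{cases}$$
This labeling is a mixture of mean-matching rules, and its mass is $t/2+(1-u)\theta/2=\theta$. So the law of $(x,y')$ lies in $\mathcal C_\theta$.

Given $(x,y,\hat y)$, the label $y'$ equals $\hat y$ with probability at least $1/2$. No rule can therefore predict $y'$ better than $\hat y$ does, and
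$$V(\theta)\ge\Pr(\hat y\ne y')=\frac{1-u}2R_P(g)+\frac{u(1+u)}2\,\theta.\tag{7}$$
With $v=V(\theta)/\theta$ and $\omega=1-u\in(0,1]$, this rearranges to
$$\frac{R_P(g)}\theta\le3-\omega-\frac{2(1-v)}\omega.\tag{8}$$
The right side is largest at $\omega=\min\{1,\sqrt{2(1-v)}\}$, where it equals $\Gamma(v)$.

*Part (b).* Let $\Psi(x,1)=x$ on $[0,1]$. For $0<u<v$, put
$$\mu=\frac{1-v}{1-u},\qquad\gamma=\frac{u\mu}{1+u-\mu},\qquad\theta=\frac1{2+u-\mu}.$$
Both $\mu$ and $\gamma$ lie in $(0,1)$. Give the points $0$, $\gamma$ and $1$ the masses $\theta(1-\mu)$, $\theta(1+u-\mu)$ and $\theta\mu$. Then $\mathbb Ex=(1+u)\theta\mu$.

Under $P$, the known class is $\{0,1\}$, which has mass $\theta$ and mean $\mu$. Under $P'$, it is $\{\gamma,1\}$, which has mass $\theta'=(1+u)\theta$ and the same mean.

A member of $\mathcal C_{\theta'}$ has known first moment $\theta'\mu=\mathbb Ex$. It must therefore label all of $\{\gamma,1\}$ as known, which exhausts its mass. Hence $\mathcal C_{\theta'}=\{P'\}$ and $V(\theta')=0$.

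The two labelings disagree on mass
$$D=\theta(2+u-2\mu),$$
so $R_P(h)+R_{P'}(h)\ge D$ for every rule $h$.

To compute $V(\theta)$, consider the rule that predicts the known class with probability $x$. On every member of $\mathcal C_\theta$, its risk is $\theta+\mathbb Ex-2\theta\mu=v\theta$. Conversely, apply (7) with $g$ equal to the labeling of $P'$, for which $R_P(g)=D$. This gives $V(\theta)\ge\theta(1-(1-u)\mu)=v\theta$. So $V(\theta)=v\theta$.

Finally, $D/\theta$ equals the right side of (8) at $\omega=1-u$. If $v>1/2$, choose $u=1-\sqrt{2(1-v)}$, which lies in $(0,v)$. If $v\le1/2$, let $u\downarrow0$. ∎

*Optimality of the coefficient in Theorem 2.* In the example above, the score $2x/\gamma-1$ has hinge risk zero under $P'$. The score $x$ has hinge risk at most $(1+\gamma)D$ under $P$. Both have $c(F)>0$. A guarantee $R\le C\,H(F)$ from $P_X$ and $M$ alone therefore forces $C\ge1/(1+\gamma)$, and $\gamma\to0$ as $u\to0$.

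### A.3 Proofs of Theorems 2 and 4

We use a standard concentration bound. Let $Z_1,\dots,Z_N$ be i.i.d. in the unit ball of a Hilbert space, and let $S=\sum_i(Z_i-\mathbb EZ_i)$. Then
$$\mathbb E\|S\|^2\le N,\qquad\Pr\big(\|S\|>a\sqrt N\big)\le\delta/|\mathcal B|.\tag{9}$$
The second bound follows from the first by McDiarmid's inequality with differences $2$.

By (9), with probability at least $1-\delta$ we have $\|\hat M_B-M_B\|\le\rho_B$ for every $B$. The complementary event adds at most $\delta$ to either theorem. From now on, fix labeled data for which these bounds hold.

Let $y_1,\dots,y_n$ be the hidden labels of the pool. For a block $B$, let $z_{ik}=\mathbf 1(y_i=k)$, $k\in B$, be the true assignment, and put
$$s_B=|z|,\qquad t_B=|g^B|,\qquad\xi_B=\frac1n\sum_{i,k}z_{ik}\big(\Psi(x_i,k)-M_B\big).$$
Then $\|r(z)\|\le\|\xi_B\|+\rho_Bs_B$. So $z$ is feasible in (4) whenever $\|\xi_B\|\le a\sqrt{s_B/n}$, and in that case $t_B\ge s_B$.

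Conditionally on the set $\{i:y_i\in B\}$, the vector $n\xi_B$ is a centered sum of $ns_B$ i.i.d. terms. Hence (9) gives
$$\Pr(t_B<s_B\mid s_B)\le\delta,\qquad\mathbb E\|\xi_B\|\le\sqrt{\theta_B/n}.\tag{10}$$

For a score $F$ with parameters $(w,b)$, let $\hat c=\langle w,\hat M_B\rangle+b$. Every assignment $g$ satisfies
$$\frac1n\sum_{i,k}g_{ik}F(x_i,k)=\langle w,r(g)\rangle+|g|\,\hat c,\qquad\text{and}\qquad\hat c\ge c_B(F)-\rho_B\|F\|.\tag{11}$$

*Proof of Theorem 2.* Let $e_B$ be the probability that block $B$ proposes a label other than $y_i^B$, averaged over the pool. A point with $y_i\in B$ contributes $1-g^B_{iy_i}$, and any other point contributes $\sum_kg^B_{ik}$. Therefore
$$t_B-s_B\le e_B\le t_B+s_B.\tag{12}$$

Call $B$ *good* if $t_B\ge s_B$. Let $\hat H_B$ be the average hinge loss of $F_B$ on the pool, and let $w_B$ be its weight vector. Averaging (6) and applying (11) to both $z$ and $g^B$ gives
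$$e_B\le\hat H_B+\langle w_B,r(z)-r(g^B)\rangle-(t_B-s_B)\,\hat c.$$
By (5) and (11), $\hat c\ge\rho_B\|F_B\|$. For a good block, the constraint in (4) now yields
$$\begin{aligned}e_B&\le\hat H_B+\|F_B\|\Big(\|\xi_B\|+\rho_Bs_B+a\sqrt{t_B/n}+\rho_Bt_B-\rho_B(t_B-s_B)\Big)\\&=\hat H_B+\|F_B\|\Big(\|\xi_B\|+2\rho_Bs_B+a\sqrt{t_B/n}\Big).\end{aligned}$$

Let $e$ be the sum of $e_B$ over the good blocks, and let
$$A=\sum_{B\in\mathcal B}\Big[\hat H_B+\|F_B\|\big(\|\xi_B\|+2\rho_Bs_B\big)\Big].$$
By (12), the masses $t_B$ of the good blocks sum to at most $1+e$. The Cauchy–Schwarz inequality gives $e\le A+a\Lambda\sqrt{(1+e)/n}$. It follows that
$$\min\{e,1\}\le A+a\Lambda\sqrt{2/n}.$$
This is immediate for $e\le1$. For $e>1$, divide by $e$ and use $\sqrt{1+e}/e\le\sqrt2$.

A pool point is classified correctly whenever every block proposes $y_i^B$. A block that is not good has $e_B\le2s_B$ by (12). The average error on the pool is therefore at most
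$$\min\{e,1\}+2\sum_Bs_B\mathbf 1(t_B<s_B).$$
By (10), the last term has expectation at most $2\delta$. By (10) and Cauchy–Schwarz,
$$\mathbb EA\le\sum_BH_B(F_B)+2\sum_B\theta_B\rho_B\|F_B\|+\Lambda/\sqrt n.$$

The least-norm maximizer of (4) is unique, so it is equivariant under permutations of the pool. The pool is i.i.d., and hence its expected average error equals the error probability at the testing instance. Using $1+\sqrt2a\le3a$ completes the proof. ∎

*Proof of Theorem 4.* For $g=g^B$, the sum in (11) is at most $\frac1n\sum_i\max_jF(x_i,j)$. The expectation of this quantity is $\beta_B(F)+\theta_Bc_B(F)$.

By (4), (11) and $t_B\le1$, the same sum is at least $t_Bc_B(F)-\|F\|(2\rho_B+a/\sqrt n)$. Thus $\mathbb E(t_B-\theta_B)$ is at most the fraction in the theorem.

In the other direction, (10) gives
$$\mathbb E(\theta_B-t_B)_+\le\mathbb E(\theta_B-s_B)_++\delta\le\frac1{4\sqrt n}+\delta,$$
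since $ns_B$ is binomial with mean $n\theta_B$. The identity $|t_B-\theta_B|=(t_B-\theta_B)+2(\theta_B-t_B)_+$ finishes the proof. ∎

### A.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $q$ range over the Markov kernels that draw a label $y'$ given $(x,y)$. They form a convex, weakly compact subset of $L^2(P_{te})^{K+1}$. We have
$$H(F)=\max_q\big\{\Pr(y'\ne y)+\mathbb E[F(x,y')-F(x,y)]\big\}.$$
The expression in braces is affine and continuous in $q$, and also in $(w,b)$. For such a function on a product of convex sets, one of which is compact, Sion's theorem [21] allows the infimum and the maximum to be exchanged.

For fixed $q$, the infimum over $(w,b)$ is $-\infty$ unless the law of $(x,y')$ lies in $\mathcal C_\theta$. In that case it equals $\Pr(y'\ne y)$. For every rule $h$, this probability is at most the sum of the risks of $h$ against $y$ and against $y'$. Consequently
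$$\inf_FH(F)\le2V(\theta)<\theta.$$
Any score with $H(F)<\theta$ has $c(F)>0$ by (2), so it satisfies (5) for large $m$. Apply Theorem 2, let $m\to\infty$, and take the infimum over such scores. ∎

*Proof of Corollary 2.* For block $\{k\}$, use the score
$$F_k(x)=\mathbf 1(h_0(x)=k)\,(f_k(x)+1)-1.$$
The margin condition forces $\|w_k\|\ge1$, so $\|F_k\|=\sqrt{2(\|w_k\|^2+1)}\le2\|w_k\|$. Moreover,
$$c_k(F_k)\ge1-2\epsilon_0\ge1/2\ge2\rho_k\|F_k\|,$$
which is (5).

All the hinge losses vanish on augmented points, and on known points with $h_0(x)=y$. On a known point with $h_0(x)=j\ne y$, block $y$ has loss $2$, block $j$ has loss at most $1+\Lambda$, and the other blocks have loss zero. Hence $\sum_kH_k(F_k)\le(\Lambda+3)\epsilon_0$, and Theorem 2 applies. ∎

### A.5 Proof of Theorem 3

We use Assouad's method.

**The family.** Put
$$m=\min\{n_l,n_u\},\qquad d=\lfloor\Lambda^2/40\rfloor,\qquad\epsilon=\tfrac1{400}\min\{1,\sqrt{d/m}\},\qquad\theta=\tfrac1{1+\epsilon}.$$
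Let $\tau=0$ if $n_l\le n_u$, and $\tau=\epsilon/((1-\epsilon)d)$ otherwise. Let $J$ be uniform on $[d]$. Let $U\in\mathbb R^d$ have independent coordinates with density
$$p(u)=\sqrt d\,\cos^2(\pi\sqrt d\,u/2),\qquad|u|\le1/\sqrt d.$$
For $\sigma\in\{\pm1\}^d$, define a problem on points $x=(x_0,x')\in\mathbb R^{1+d}$ as follows.

- A known point is the *bulk* point $(1,U-\tau\sigma)$ with probability $1-\epsilon$, and the *rare* point $(0,\sigma_Je_J)$ otherwise.
- An augmented point is $(0,-\sigma_Je_J)$.

Every point has norm at most $2$, and we take $\Psi(x,1)=x/2$. The score $F(x)=3\sqrt d\,x_0+\langle\sigma,x'\rangle$ equals $1$ on rare points and $-1$ on augmented points. It is at least $2\sqrt d-1\ge1$ on bulk points. So $H(F)=0$ and $\|F\|=\sqrt{40d}\le\Lambda$.

Each of the $2d$ points $(0,\pm e_j)$ has testing mass $\theta\epsilon/d$, whatever $\sigma$ is.

**A shift bound.** The function $\sqrt p$ is Lipschitz on $\mathbb R$, and $\int((\sqrt p)')^2=\pi^2d/4$. Hence
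$$\int\big(\sqrt{p(u+\Delta)}-\sqrt{p(u)}\big)^2du\le\pi^2d\Delta^2/4.$$
This squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance. Shifting each of $N$ independent draws from $p$ by $\Delta$ therefore changes their joint law, in total variation, by at most
$$\tfrac\pi2|\Delta|\sqrt{Nd}.\tag{13}$$

Fix $j$ and compare two vectors $\sigma$ that differ only in coordinate $j$.

**Labeled data.** Reveal the number $N_0$ of bulk points and the numbers $N_1,\dots,N_d$ of rare points on each axis. The law of these counts does not depend on $\sigma$. Given the counts, the coordinates of the labeled sum are independent, and only coordinate $j$ differs between the two problems. That coordinate is a sum of $N_0$ draws from $p$, plus $\sigma_j(N_j-\tau N_0)$.

Spread the shift $2(N_j-\tau N_0)$ evenly over the $N_0$ draws and apply (13). Markov's inequality gives $\Pr(N_0<n_l/2)\le2\epsilon$. The two laws of $\hat M$ are therefore within total variation distance
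$$2\epsilon+\pi\sqrt{2d/n_l}\;\mathbb E|N_j-\tau N_0|.$$

If $\tau=0$, then $\mathbb EN_j=n_l\epsilon/d$ and $m=n_l$, so the second term equals $\pi\epsilon\sqrt{2m/d}$. If $\tau\ne0$, then $N_j-\tau N_0$ is a sum of $n_l$ centered i.i.d. variables with second moment at most $2\epsilon/d$. The second term is then at most $2\pi\sqrt\epsilon$.

**Unlabeled data.** If $\tau=0$, the two marginals coincide. Otherwise $m=n_u$, and the marginals differ only by a shift of $2\tau$ in coordinate $j$ of the bulk points. By (13), the two samples are within total variation distance $\pi\tau\sqrt{n_ud}\le\pi\epsilon\sqrt{2m/d}$.

**Conclusion.** In both cases, the inputs of the learner under the two problems are within total variation distance
$$2\epsilon+2\pi\sqrt\epsilon+\pi\epsilon\sqrt{2m/d}<1/2.$$
Flipping $\sigma_j$ changes the labels of both points $(0,\pm e_j)$. For uniformly random $\sigma$, each of these points is therefore misclassified with probability at least $1/4$. Summing over the $2d$ points, the average risk is at least $\theta\epsilon/2\ge\epsilon/4$. Since $d\ge\Lambda^2/80$, the theorem follows. ∎
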